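\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Den}{\mathcal{D}}
\newcommand{\pa}{\mathrm{pa}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{The score of a single snapshot reveals the causal graph\\ of diffusions with bounded regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to read the causal graph of a nonlinear dynamical system from the score of its distribution at one instant. We consider stochastic differential equations with linear decay, independent additive Brownian noise, and bounded regulation with bounded continuous derivatives. The system is observed either in steady state or at an unknown time after an unknown bounded initial state. We prove that $X_k$ is a direct cause of $X_i$ if and only if the $k$-th component of the score grows at least like $\sqrt{x_i}$ as $x_i\to\infty$, the other coordinates ranging over a bounded set. The graph may contain arbitrary cycles, no parameter needs to be known, and no genericity is assumed. Self-regulation is allowed if it saturates without switching off the other inputs. Hidden confounders and mediators are allowed if they enter the observed equations additively. For uniformly regular models with bounded in-degree and edge strengths bounded below, the graph on $d$ observed variables can be recovered from $O(\log d)$ samples. The constant in this bound is very large, and we show that it must grow exponentially with the saturation level.
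\end{abstract}

\section{Introduction}

Many data sets are snapshots of a dynamical system. A cell, for instance, is destroyed when its gene expression is measured, so one sees many independent copies of a regulatory network, each at a single instant. The network has feedback loops, some of its components are not measured, their time scales differ, and it may not have reached a steady state. We ask whether such data determine which variables act directly on which.

Without assumptions they do not. Any sufficiently regular density is stationary for its own Langevin dynamics, whose graph is symmetric, and rotations can be added without changing the density~\cite{weinreb,lorch}. Positive results have therefore used a known graph~\cite{dettling,schwank1}, interventions~\cite{zweig}, or snapshots at several times~\cite{guan}. For linear drifts on an unknown acyclic graph, the stationary law determines an equivalence class of graphs~\cite{amendola}.

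Static models behave better. Rolland et al.~\cite{rolland} showed that the graph of a nonlinear additive Gaussian noise model can be read from the \emph{score} $\nabla\log p$: a node is a leaf exactly when its diagonal entry in the Jacobian of the score is constant. They closed by asking how the graph can be read from the score in other models, and whether one rule can serve a large class of them. Their argument needs a leaf and an explicit density. A system with feedback may have no leaf, and the density of a snapshot has no closed form in general.

We give a rule that needs neither. Push one coordinate $x_i$ to a large value and watch the other components of the score. For diffusions with linear decay and bounded regulation, the components that belong to the parents of $i$ reach size $\sqrt{x_i}$, and all others are of smaller order. This includes the components of children, of more distant ancestors, and of variables that share a hidden cause with $X_i$. The reason is that conditioning on an extreme value of $X_i$ magnifies the last instants before the measurement, during which only direct effects have time to act.

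Our contributions are the following.
\begin{itemize}
\item We prove this square-root law (Theorem~\ref{thm:main}). It identifies all direct edges between observed variables, for every model in the class, from one stationary snapshot or one transient snapshot with a bounded initial state. Cycles are arbitrary and all parameters are unknown. Hidden nodes must enter additively, and self-regulation must saturate without switching off the other inputs.

\item We show that the rescaled log-density solves an eikonal equation in the limit, which expresses the saturated mechanism through the density and the volatilities (Theorem~\ref{thm:eikonal}). For stationary, fully observed systems without self-regulation, this identifies all mechanisms, decay rates and volatilities up to the unit of time, provided that some node reaches all others, or that the mechanisms are additive and the graph is connected (Theorem~\ref{thm:rates}).

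\item The estimates behind these results do not depend on the size of the network. Under uniform regularity, bounded in-degree and a lower bound on edge strength, they yield an algorithm that needs $O(\log d)$ samples and time polynomial in $d$ (Theorem~\ref{thm:sample}). No weak coupling is assumed. The dependence on the remaining parameters is exponential, and for the saturation level this is unavoidable (Proposition~\ref{prop:lower}).
\end{itemize}

\section{Preliminaries}

\subsection{Causal discovery from a snapshot}

Let $X(t)\in\R^N$ solve
\begin{equation}\label{eq:model}
dX_j(t)=\big(f_j(X(t))-\lambda_jX_j(t)\big)\,dt+\sigma_j\,dW_j(t),\qquad j=1,\dots,N,\quad -T<t\le0,
\end{equation}
where $\lambda_j,\sigma_j>0$ and $W$ is a standard Brownian motion for a filtration $(\F_t)$ to which $X$ is adapted. We write $D_j=\sigma_j^2/2$. For $k\ne j$, the causal graph has the edge $k\to j$ if $f_j$ depends on $x_k$~\cite{sokol}. The set of such $k$ is $\pa(j)$, and it never contains $j$.

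A set $O$ of $d$ nodes is observed. The data are independent copies of $X_O(0)$, and we want the edges between nodes of $O$. A path through hidden nodes does not count as an edge. We use three assumptions.
\begin{description}
\item[(A1)] Each $f_j$ is $C^1$, bounded, and has a bounded gradient. Either $0<T<\infty$ and $X(-T)$ is a bounded random vector, or $T=\infty$ and $X$ is stationary.
\item[(A2)] For each $i\in O$ there are a function $f_i^+$ and a constant $\Lambda$ such that, for all $x$,
\[
|f_i(x)-f_i^+(x_{\pa(i)})|\le\frac{\Lambda}{1+\max(x_i,0)}.
\]
\item[(A3)] For each $i\in O$ we have $f_i^+=g_i(x_{\pa(i)\cap O})+\tilde g_i(x_{\pa(i)\setminus O})$, where $g_i$ depends on each of its arguments.
\end{description}
If all nodes are observed and no $f_i$ depends on $x_i$, then (A2) and (A3) hold automatically, so the mechanisms are arbitrary subject to (A1). All three assumptions also hold for Hopfield networks~\cite{hopfield}, $f_i(x)=b_i+\sum_ja_{ij}\tanh x_j$, with any weight matrix and any set of hidden nodes, when started as in (A1).

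We take $\Lambda\ge1$ large enough to bound also $\lambda_j^{\pm1}$, $\sigma_j^{\pm1}$, $1/T$, $|f_j|$, $|\partial_kf_j|$ and $|X_j(-T)|$, and we put $h=\min(1,T)/4$. When $T=\infty$, terms involving $X(-T)$ are omitted. The transition densities of~\eqref{eq:model} are continuous and positive~\cite{menozzi}. Since $|x|^2$ is a Lyapunov function, there is exactly one stationary law.

\subsection{The score of a snapshot}

For $J\subseteq O$, let $p_J$ be the density of $X_J(0)$. We write $p=p_O$ and $s=\nabla\log p$. We need two facts of a classical kind. The first is a rough form of the density bounds for processes with bounded drift~\cite{qian}.

\begin{lemma}\label{lem:density}
Suppose that $dZ_j=(b_j-\lambda_jZ_j)\,dt+\sigma_j\,dW_j$ on $[-2h,0]$ for $j\in J$, and let $I=\int_{-2h}^0a\cdot dW$. If $a$ and $b$ are progressively measurable with $|a|,|b|\le\beta$, then for every Borel $\psi\ge0$,
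\[
\E\big[e^{I}\psi(Z(0))\mid\F_{-2h}\big]\le Ce^{C\beta^2}\int_{\R^J}\psi ,
\]
where $C$ depends only on $\Lambda$ and $|J|$.
\end{lemma}

\begin{proof}
The variable $e^I$ is at most $e^{h\beta^2}$ times a Girsanov density, which changes $b$ by at most $\Lambda\beta$. So we may assume $I=0$. Fix $\eta\in(0,1]$, and put $\tilde Z_j=e^{\lambda_jt}Z_j$ and $r_j(t)=\eta+\sigma_j^2\int_t^0e^{2\lambda_jt'}dt'$. Then $\tilde Z_j$ has quadratic variation $-dr_j$ and drift at most $\beta'|r_j'|$ in absolute value, with $\beta'=C\beta$. For $r>0$ and $y\in\R$ define
\[
\Theta(r,y)=(2\pi r)^{-1/2}e^{-y^2/(2r)+q(r,y)},\qquad q=\beta'\sqrt{y^2+r}+3\beta'\sqrt r+\tfrac32\beta'^2r .
\]
We have $|q_y|\le\beta'$, $q_{yy}\le\beta'/\sqrt r$ and $yq_y\ge\beta'(|y|-\sqrt r)$. Hence
\[
-\frac{yq_y}{r}+\frac{q_{yy}+q_y^2}{2}+\beta'\Big(\frac{|y|}{r}+|q_y|\Big)\le\frac{3\beta'}{2\sqrt r}+\frac32\beta'^2\le q_r ,
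\]
which gives $\Theta_r\ge\frac12\Theta_{yy}+\beta'|\Theta_y|$. By It\^o's formula, $\prod_j\Theta(r_j(t),\tilde Z_j(t)-x_j)$ is a nonnegative supermartingale for each $x$. At $t=-2h$ it is at most $Ce^{C\beta^2}$. At $t=0$ it dominates the Gaussian kernel of variance $\eta$ evaluated at $Z(0)-x$. So the conditional law of $Z(0)$, convolved with this kernel, has density at most $Ce^{C\beta^2}$. Let $\eta\to0$.
\end{proof}

The second fact is Bismut's integration by parts formula~\cite{bismut}. Put $\chi(t)=1+t/(2h)$.

\begin{lemma}\label{lem:bismut}
Under (A1), $p_J$ is positive and Lipschitz. For $k\in J$ and almost every $x$,
\begin{equation}\label{eq:score}
\boxed{\;\partial_k\log p_J(x)=-\E[I_k\mid X_J(0)=x],\qquad
I_k=\int_{-2h}^0\frac{\chi'+\lambda_k\chi}{\sigma_k}\,dW_k-\sum_{j=1}^N\int_{-2h}^0\frac{\chi\,\partial_kf_j(X)}{\sigma_j}\,dW_j .\;}
\end{equation}
\end{lemma}

\begin{proof}
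On $[-2h,0]$, the process $X^\epsilon=X+\epsilon\chi e_k$ solves~\eqref{eq:model} with $dW$ replaced by $dW+a^\epsilon dt$, where
\[
\sigma_ja_j^\epsilon=f_j(X)-f_j(X^\epsilon)+\epsilon(\chi'+\lambda_k\chi)\mathbf 1_{j=k}.
\]
For $\psi\in C_c^\infty(\R^J)$, Girsanov's theorem gives
\[
\E\,\psi(X_J(0))=\E\Big[\psi(X_J(0)+\epsilon e_k)\exp\Big(-\int a^\epsilon\cdot dW-\tfrac12\int|a^\epsilon|^2dt\Big)\Big].
\]
Since $a^\epsilon/\epsilon$ converges boundedly, we may differentiate at $\epsilon=0$. This gives $\E\,\partial_k\psi(X_J(0))=\E[\psi(X_J(0))I_k]$. As $|I_k|\le e^{I_k}+e^{-I_k}$, Lemma~\ref{lem:density} bounds the right side by a constant times $\int|\psi|$. So $p_J$ is Lipschitz. It is locally bounded away from zero because the transition densities are continuous and positive, and~\eqref{eq:score} follows.
\end{proof}

Formula~\eqref{eq:score} is a dynamic counterpart of the score formula in~\cite{rolland}: it involves only the noise of node $k$ and the noises of its children.

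\section{Causal discovery from the growth of the score}

We first state the criterion and derive it from one estimate on the tail of the density. We then prove that estimate, and use it again to recover the mechanisms and to bound the sample size.

\subsection{Reading the edges from the score}

For distinct $k,i\in O$, a level $\ell>0$ and a radius $R\ge1$, put
\[
G_{ki}(\ell,R)=\esssup_{x\in[-R,R]^O}|s_k(x+\ell e_i)| .
\]

\begin{theorem}[Square-root law]\label{thm:main}
Assume (A1) and (A2), and let $k\ne i$ be observed nodes.
\begin{enumerate}[(i)]
\item If $k\notin\pa(i)$, then $G_{ki}(\ell,R)/\sqrt\ell\to0$ as $\ell\to\infty$, for every $R$.
\item If $k\in\pa(i)$ and (A3) holds, then $\liminf_{\ell\to\infty}G_{ki}(\ell,R)/\sqrt\ell>0$ for all large $R$.
\end{enumerate}
Consequently, two models that satisfy (A1)--(A3) and have the same law of $X_O(0)$ have the same edges within $O$. They may differ in their mechanisms, rates, volatilities, hidden nodes, ages and initial laws.
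\end{theorem}

Fix $i\in O$, a set $J$ with $i\in J\subseteq O$, and the cube $K=[-R,R]^J$. We abbreviate $S=\pa(i)$, $\lambda=\lambda_i$ and $f^+=f_i^+$, and put
\[
M=\sup f^+,\qquad \bar x=\esssup X_i(-T),\qquad
v=\sigma_i^2\int_{-T}^0e^{2\lambda t}dt,\qquad
\mu=e^{-\lambda T}\bar x+M\int_{-T}^0e^{\lambda t}dt .
\]
The following quantities measure how hard it is to bring the input of node $i$ close to its maximum:
\[
\zeta(\epsilon)=\max\big(1/\epsilon,\ \min\{|z|:f^+(z)\ge M-\epsilon\}\big),\qquad
\pi(\epsilon)=\PP(X_i(-T)\ge\bar x-\epsilon),
\]
with $\pi=1$ when $T=\infty$. Define
\begin{equation}\label{eq:H}
H=H(\theta)=\inf_{0<\epsilon\le h}\Big(\epsilon\theta+\zeta(\epsilon)^4+\log\frac1{\pi(\epsilon)}\Big).
\end{equation}
Since $\zeta(\epsilon)\ge1/\epsilon$, we have $H\ge\theta^{4/5}$. Since $\zeta(\epsilon)<\infty$ and $\pi(\epsilon)>0$ for every $\epsilon$, we have $H=o(\theta)$ as $\theta\to\infty$.

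From now on, $c$ and $C$ denote positive constants that depend only on $\Lambda$, $R$, $|J|$ and $|S|$. We say that $f^+$ \emph{splits along $J$} if $f^+=g(x_{S\cap J})+\tilde g(x_{S\setminus J})$. In that case we put $V=\sup g-g$, a nonnegative bounded Lipschitz function on $\R^J$.

\begin{lemma}[Tail estimate]\label{lem:tail}
Assume (A1) and (A2). Let $\theta\ge3$ satisfy $H(\theta)\le\theta$, and put $\ell=\theta v$. There is a function $w$ on $\R^J$, not depending on $R$, such that the following hold almost everywhere on $K$.
\begin{enumerate}[(a)]
\item $|w|\le CH$, and $\big|\log p_J(x+\ell e_i)+\tfrac12\theta^2v-\theta\mu+\theta x_i-w(x)\big|\le C\sqrt H$.
\item If $k\in J\setminus S$, then $|\partial_kw|\le C\sqrt H$ in the weak sense. If moreover $k\neq i$, then $|\partial_k\log p_J(x+\ell e_i)|\le C'\sqrt H$, where $C'$ may also depend on $N$.
\item If $f^+$ splits along $J$, then $w$ is $C^2$, $|\nabla w|\le C\sqrt\theta$, and
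\begin{equation}\label{eq:hj}
\Big|\sum_{j\in J}D_j\big(\partial_j^2w+(\partial_jw)^2\big)-\theta V\Big|\le CH .
\end{equation}
\end{enumerate}
In case (c), the bounds in (a) and (c) hold everywhere on $K$ by continuity.
\end{lemma}

Equation~\eqref{eq:hj} contains no time derivative, even when the system is not stationary, and it contains no mechanism other than that of node $i$. We prove Lemma~\ref{lem:tail} in Section~\ref{sec:tail}. The next lemma shows that $w$ must vary in every direction in which $V$ does.

\begin{lemma}\label{lem:osc}
In case (c) of Lemma~\ref{lem:tail}, suppose that $y$ and $y+ae_k$ lie in $[-R+1,R-1]^J$ and that $V(y+ae_k)-V(y)\ge\kappa$, where $0<\kappa\le1$. There are constants $c_1,c_2\in(0,1]$ such that, if $H\le c_1\kappa\theta$, then
\[
|w(x+ae_k)-w(x)|\ge c_2\kappa^2\sqrt\theta\qquad\text{for some $x$ with }|x-y|\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
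Choose $r=c\kappa\le\frac12$ such that $V(x+ae_k)-V(x)\ge\kappa/2$ on the closed ball $B$ of radius $r$ around $y$. Put $z(x)=w(x+ae_k)-w(x)$ and $m=\max_B|z|$. The function $z(x)-3m|x-y|^2/r^2$ is at least $-m$ at $y$ and at most $-2m$ on $\partial B$, so it has an interior maximum point $x$. There $\partial_j^2z\le6m/r^2$ and $|\nabla z|\le6m/r$. Subtracting~\eqref{eq:hj} at $x$ from~\eqref{eq:hj} at $x+ae_k$ gives
\[
\frac{\kappa\theta}{2}-CH\le\sum_jD_j\Big(\partial_j^2z+\partial_jz\,\big(\partial_jw(x+ae_k)+\partial_jw(x)\big)\Big)\le Cm\Big(\frac1{\kappa^2}+\frac{\sqrt\theta}{\kappa}\Big).
\]
For small $c_1$ the left side is at least $\kappa\theta/4$. Also $\theta^{4/5}\le H\le\kappa\theta$ implies $1/\kappa\le\sqrt\theta$. Hence $m\ge c_2\kappa^2\sqrt\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $J=O$ and $\theta=\ell/v$. Part (i) is Lemma~\ref{lem:tail}(b), since $H=o(\theta)$.

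For (ii), assumption (A3) says that $f^+$ splits along $O$ and that $V$ depends on $x_k$. So there are $y$, $a$ and $\kappa$ as in Lemma~\ref{lem:osc} once $R$ is large. For large $\ell$, Lemmas~\ref{lem:osc} and~\ref{lem:tail}(a) give a point $x$ with
\[
|\log p(x+ae_k+\ell e_i)-\log p(x+\ell e_i)|\ge c_2\kappa^2\sqrt\theta-C\sqrt H .
\]
Since $\log p$ is locally Lipschitz, the left side is at most $|a|\,G_{ki}(\ell,R)$.
\end{proof}

\paragraph{Discussion.} The exponent has a simple heuristic explanation. The cheapest way for $X_i$ to reach the level $\ell$ is for its input to stay near its maximum until just before the measurement. Moving a parent to its observed value within time $\delta$ costs about $1/\delta$ in log-probability, and the lost input costs about $\ell\delta$. The best choice is $\delta\approx\ell^{-1/2}$, at a cost of order $\sqrt\ell$. Any other variable can be moved slowly without losing input.

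The same rule applies to the fully observed static model $X_j=f_j(X_{\pa(j)})+\epsilon_j$, $\epsilon_j\sim\mathcal N(0,\sigma_j^2)$, when the mechanisms and their gradients are bounded. The score formula of~\cite{rolland} then gives $s_k(x+\ell e_i)=\ell\,\partial_kf_i(x)/\sigma_i^2+O(1)$ for $k\ne i$, locally uniformly in $x$. So one need not know whether the data come from a static model, a steady state or a transient.

\subsection{Proof of the tail estimate}\label{sec:tail}

We represent the tail of $p_J$ as a Feynman--Kac integral, and show that the rest of the network changes its logarithm by at most $C\sqrt H$. What remains is a Schr\"odinger-type evolution with unknown initial data. The following lemma controls its time derivative, and is what makes stationarity unnecessary.

Let $L=\sum_{j\in J}(D_j\partial_j^2-\lambda_jx_j\partial_j)$, and let $\gamma$ denote both the centred Gaussian law with variances $D_j/\lambda_j$ and its density. Inner products and norms are those of $L^2(\gamma)$. The operator $L$ is self-adjoint, with $-\langle\phi,Lu\rangle=\int\Gamma(\phi,u)\,d\gamma$ for $\Gamma(\phi,u)=\sum_jD_j\partial_j\phi\,\partial_ju$.

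\begin{lemma}\label{lem:energy}
Let $V\ge0$ be bounded and put $P_t=\theta e^{\lambda t}V$. Let $u$ solve $\partial_tu=(L-P_t)u$ on $[-h,0]$, where $u_{-h}\in L^2(\gamma)$ is nonnegative and nonzero. For every nonzero $\psi\ge0$ in $C_c^\infty$, with $Z=\langle\psi,u_0\rangle$,
\[
|\langle(L-\theta V)\psi,u_0\rangle|\le\Big(\frac2h+\lambda\Big)\,Z\log\frac{\|e^{hL/2}\psi\|\,\|u_{-h}\|}{Z}.
\]
\end{lemma}

\begin{proof}
Both sides are continuous when $u_{-h}$ varies in $L^2(\gamma)$ and when a constant is added to $\psi$. So it suffices to treat the case where each of $u_{-h}$ and $\psi$ is a positive constant plus a nonnegative function in $C_c^\infty$. Let $\phi$ solve $-\partial_t\phi=(L-P_t)\phi$ with $\phi_0=\psi$. Since $P_t$ is a bounded perturbation that is smooth in $t$, both $u$ and $\phi$ are $C^1$ in $L^2(\gamma)$ and continuous in the domain of $L$. By the Feynman--Kac formula they lie between positive constants. The pairing $\langle\phi_t,u_t\rangle$ is constant and equals $Z$.

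Put $E(t)=\langle\phi_t,(L-P_t)u_t\rangle$. We must bound $|E(0)|$. In a difference quotient of $E$, move $L-P_t$ by self-adjointness so that it never acts on an increment. The terms coming from $\partial_t\phi$ and $\partial_tu$ then cancel in the limit, and
\begin{equation}\label{eq:Eprime}
E'(t)=-\lambda\langle\phi_t,P_tu_t\rangle .
\end{equation}

Next let $\mathcal G(t)=\int\phi u\log(\phi/u)\,d\gamma$. The derivatives of the integrand with respect to $\phi$ and $u$ are $F_1=u(\log(\phi/u)+1)$ and $F_2=\phi(\log(\phi/u)-1)$. Their gradients are
\[
\nabla F_1=\log(\phi/u)\nabla u+\frac u\phi\nabla\phi,\qquad
\nabla F_2=\log(\phi/u)\nabla\phi-\frac\phi u\nabla u .
\]
Therefore
\[
\mathcal G'=\int\big(\Gamma(F_1,\phi)-\Gamma(F_2,u)+2P_t\phi u\big)d\gamma
=\int\Big(\frac u\phi\Gamma(\phi,\phi)+\frac\phi u\Gamma(u,u)+2P_t\phi u\Big)d\gamma\ \ge\ 2|E(t)| .
\]
Jensen's inequality for the probability measure $\phi_tu_t\,d\gamma/Z$ gives
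\[
\mathcal G(t)\le Z\log(\|\phi_t\|^2/Z),\qquad -\mathcal G(t)\le Z\log(\|u_t\|^2/Z).
\]
Write $B=\|e^{hL/2}\psi\|\,\|u_{-h}\|$. Since $\phi_{-h/2}\le e^{hL/2}\psi$, we obtain
\begin{equation}\label{eq:Eint}
\int_{-h}^{-h/2}|E(t)|\,dt\le Z\log(B/Z).
\end{equation}

Finally, let $\omega$ be the stationary process generated by $L$, and put $\mathcal A=\int_{-h}^0P_t(\omega_t)\,dt$. Then $Z=\E[u_{-h}(\omega_{-h})e^{-\mathcal A}\psi(\omega_0)]$. By the Markov property and Jensen's inequality,
\begin{equation}\label{eq:Pint}
\int_{-h}^0\langle\phi_t,P_tu_t\rangle\,dt=\E\big[u_{-h}(\omega_{-h})\,\mathcal Ae^{-\mathcal A}\,\psi(\omega_0)\big]\le Z\log\frac{\langle\psi,e^{hL}u_{-h}\rangle}{Z}\le Z\log(B/Z).
\end{equation}
Now use $|E(0)|\le\frac2h\int_{-h}^{-h/2}|E|+\int_{-h}^0|E'|$ together with \eqref{eq:Eprime}--\eqref{eq:Pint}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
\emph{Step 1: tilting the noise of node $i$.} The variable $\xi=\sigma_i\int_{-T}^0e^{\lambda t}dW_i$ is centred Gaussian with variance $v$, and
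\begin{equation}\label{eq:duhamel}
X_i(0)=\xi+e^{-\lambda T}X_i(-T)+\int_{-T}^0e^{\lambda t}f_i(X(t))\,dt .
\end{equation}
Let $d\PP^\theta=e^{\theta\xi-\theta^2v/2}d\PP$. Under $\PP^\theta$, the process $\tilde W$ with $d\tilde W=dW-\theta\sigma_ie^{\lambda t}e_i\,dt$ is a Brownian motion, and the law of $X(-T)$ is unchanged. Put
\[
v(t)=\sigma_i^2e^{-\lambda t}\int_{-T}^te^{2\lambda t'}dt',\qquad Y(t)=X(t)-\theta v(t)e_i .
\]
Then $v(0)=v$ and $v'(t)\ge\frac12\sigma_i^2e^{\lambda t}$, so that $v(t)\ge c$ on $[-2h,0]$. The process $Y$ solves
\[
dY_j=(b_j-\lambda_jY_j)\,dt+\sigma_j\,d\tilde W_j,\qquad b_j=f_j(Y+\theta v(t)e_i),\quad|b_j|\le\Lambda .
\]
By variation of constants,
\begin{equation}\label{eq:gauss}
|Y_j(t)|\le C+|\xi_j(t)|,
\end{equation}
where for each $t$ the $\xi_j(t)$ are independent centred Gaussians under $\PP^\theta$, with variances at most $D_j/\lambda_j$. Define
\[
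A=e^{-\lambda T}(\bar x-X_i(-T))+\int_{-T}^0e^{\lambda t}\big(M-f^+(Y_S)\big)dt\ \ge0,\qquad
\Xi=\theta\int_{-T}^0e^{\lambda t}\big(f_i(X)-f^+(X_S)\big)dt .
\]
For a random variable $F$, let $\Den[F]$ be the Lebesgue density of the measure $\E^\theta[F;\,Y_J(0)\in dx]$. Since $X_S=Y_S$, equation~\eqref{eq:duhamel} reads $\xi=\theta v+Y_i(0)-\mu+A-\Xi/\theta$. Undoing the tilt gives
\begin{equation}\label{eq:fk}
p_J(x+\ell e_i)=e^{-\theta^2v/2+\theta\mu-\theta x_i}\rho(x),\qquad\rho=\Den[e^{-\theta A+\Xi}].
\end{equation}

We compare $\rho$ with a simpler density. Put $U=J\cup S$ and
\[
\Xi^\circ=-\sum_{j\in U}\int_{-2h}^0\Big(\frac{b_j}{\sigma_j}\,d\tilde W_j+\frac{b_j^2}{2\sigma_j^2}\,dt\Big),\qquad d\PP^\circ=e^{\Xi^\circ}d\PP^\theta .
\]
Under $\PP^\circ$ and given $\F_{-2h}$, the coordinates $Y_j$, $j\in U$, are independent Ornstein--Uhlenbeck processes on $[-2h,0]$. Their driving noises are $dW_j^\circ=d\tilde W_j+b_j\,dt/\sigma_j$. We set
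\[
\rho^\circ=\Den[e^{-\theta A+\Xi^\circ}],\qquad w=\log(\rho^\circ/\gamma).
\]

\emph{Step 2: $e^{-CH}\le\rho^\circ\le C$ almost everywhere on $K$.} The upper bound holds because $A\ge0$ and the Ornstein--Uhlenbeck transition density over time $2h$ is bounded.

For the lower bound, fix $\epsilon\le h$ and write $\zeta=\zeta(\epsilon)$. Choose $z\in\R^S$ with $|z|\le\zeta$ and $f^+(z)\ge M-\epsilon$, and put $t_0=-\min(T,1/\epsilon)$. Let $A_\epsilon$ be defined like $A$, with the integral restricted to $[t_0,-\epsilon]$. Then $A\le A_\epsilon+C\epsilon$. The Ornstein--Uhlenbeck transition density over time $\epsilon$ from $y$ to $x\in K$ is at least $\exp(-C(1+|y|^2)/\epsilon)$. Hence
\[
\rho^\circ(x)\ge e^{-C\epsilon\theta}\,\E^\circ\exp\big(-\theta A_\epsilon-C(1+|Y_J(-\epsilon)|^2)/\epsilon\big).
\]
Let $\QQ$ be the law of $Y$ obtained from $\PP^\circ$ by two changes. First, if $T<\infty$, condition on $X_i(-T)\ge\bar x-\epsilon$. Second, on $[t_0,-\epsilon]$, replace the whole drift of $Y_S$ by $-\zeta^2(Y_S-z)$. On that interval,
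\[
\E_\QQ|Y_S(t)-z|^2\le C\zeta^2e^{-2\zeta^2(t-t_0)}+C\zeta^{-2},
\]
and each coordinate outside $S$ still has second moment at most $C$. Since $f^+$ is Lipschitz and $1/\zeta\le\epsilon$, we get $\E_\QQ A_\epsilon\le C\epsilon$ and $\E_\QQ|Y_J(-\epsilon)|^2\le C\zeta^2$. Both laws come from equations with Lipschitz drifts, so Girsanov's theorem gives
\[
\mathrm{KL}(\QQ\,\|\,\PP^\circ)\le\log\frac1{\pi(\epsilon)}+C\int_{t_0}^{-\epsilon}\E_\QQ\big[1+|Y_S|^2+\zeta^4|Y_S-z|^2\big]dt\le\log\frac1{\pi(\epsilon)}+C\zeta^4 .
\]
The inequality $\log\E^\circ e^F\ge\E_\QQ F-\mathrm{KL}(\QQ\,\|\,\PP^\circ)$ now yields $-\log\rho^\circ\le C(\epsilon\theta+\zeta^4+\log(1/\pi(\epsilon)))$. Take the infimum over $\epsilon$. This proves the first bound in (a).

\emph{Step 3: tame variables.} Call a random variable $F$ \emph{tame} if, for every $\alpha\ge1$,
\[
\Den[e^{\alpha|F|}]\le\exp\big(C(\alpha+\log\theta)^2\big)\quad\text{almost everywhere.}
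\]
By convexity of the exponential, sums of boundedly many tame variables are tame, and so are averages of uniformly tame variables. By Lemma~\ref{lem:density}, applied under $\PP^\theta$, the following are tame:
\begin{itemize}
\item variables bounded by $C\log\theta$;
\item integrals $\int_{-2h}^0a\cdot d\tilde W$ with $|a|\le C$;
\item $\F_{-2h}$-measurable variables with $\PP^\theta(|F|>y)\le Ce^{-cy^2}$ for all $y>0$.
\end{itemize}
In particular $\Xi^\circ$ is tame. By~\eqref{eq:gauss} and variation of constants from time $-2h$, so is $Y_i(t)$, uniformly in $t\in[-2h,0]$.

We claim that $\Xi$ is tame. If $|Y_i(t)|\le\theta v(t)/2$, then $X_i(t)\ge\theta v(t)/2$. So (A2) and $e^{\lambda t}\le Cv'(t)$ give
\[
|\Xi|\le C\int_0^{\theta v}\frac{dy}{1+y}+C\theta\int_{-T}^0e^{\lambda t}\,\mathbf 1\{|Y_i(t)|>\theta v(t)/2\}\,dt .
\]
The first term is at most $C\log\theta$. The part of the second term over $[-2h,0]$ is at most $C\int_{-2h}^0|Y_i(t)|\,dt$, which is tame. After the substitution $y=\theta v(t)$, the remaining part is at most a constant times
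\[
F=\int_0^{\theta v(-2h)}\mathbf 1\{|Y_i(t(y))|>y/2\}\,dy .
\]
This variable is $\F_{-2h}$-measurable. If $F>y_0+1$, then the part of the integral over $y\ge y_0$ exceeds $1$. Markov's inequality and~\eqref{eq:gauss} give $\PP^\theta(F>y_0+1)\le\int_{y_0}^\infty Ce^{-cy^2}dy$, which proves the claim.

\emph{Step 4: tame variables cost at most $C\sqrt H$.} Let $F_0$ and $F$ be tame, and suppose that $\Den[e^{-\theta A+F_0}]\ge e^{-CH}$ on $K$. Let $\E_x$ denote expectation under $\PP^\theta(\,\cdot\mid Y_J(0)=x)$, reweighted by $e^{-\theta A+F_0}$ and normalised. Take $\alpha=\sqrt H$. Since $A\ge0$ and $\log\theta\le C\sqrt H$, for almost every $x\in K$ we have
\[
\E_xe^{\alpha|F|}\le e^{CH}\,\Den\big[e^{\alpha(|F|+|F_0|)}\big](x)\le e^{CH}.
\]
Jensen's inequality gives
\begin{equation}\label{eq:tame}
\E_x|F|\le C\sqrt H,\qquad|\log\E_xe^F|\le C\sqrt H .
\end{equation}

Apply this with $F_0=\Xi^\circ$ and $F=\Xi-\Xi^\circ$. It gives $|\log\rho-\log\rho^\circ|\le C\sqrt H$, which with~\eqref{eq:fk} proves (a). In particular $\rho\ge e^{-CH}$ on $K$.

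Let $k\in J\setminus S$. Adding a multiple of $\chi$ to $Y_k$ on $[-2h,0]$ does not change $A$. The argument of Lemma~\ref{lem:bismut}, applied to $Y_U$ under $\PP^\circ$, therefore gives
\[
\partial_k\rho^\circ=-\Den[e^{-\theta A+\Xi^\circ}I_k^\circ],\qquad I_k^\circ=\sigma_k^{-1}\int_{-2h}^0(\chi'+\lambda_k\chi)\,dW_k^\circ .
\]
The variable $I_k^\circ$ is tame, so~\eqref{eq:tame} gives $|\partial_kw|\le C\sqrt H$.

If moreover $k\ne i$, then $\partial_kf_i=0$ and the variable $I_k$ in~\eqref{eq:score} does not involve $W_i$. It is thus an integral against $\tilde W$ with a bounded integrand, hence tame, with a constant that may depend on $N$. By~\eqref{eq:score} and the change of measure leading to~\eqref{eq:fk},
\[
\partial_k\log p_J(x+\ell e_i)=-\Den[e^{-\theta A+\Xi}I_k](x)/\rho(x).
\]
Now~\eqref{eq:tame} with $F_0=\Xi$ and $F=I_k$ completes the proof of (b).

\emph{Step 5: the equation for $w$.} Suppose that $f^+$ splits along $J$, and put $A'=A-\int_{-h}^0e^{\lambda t}V(Y_J)\,dt\ge0$. This variable is determined by $\F_{-h}$ and the path of $Y_{S\setminus J}$. Given these, $Y_J$ is an Ornstein--Uhlenbeck process on $[-h,0]$ under $\PP^\circ$. By the Feynman--Kac formula and reversibility, $\rho^\circ/\gamma=u_0$, where $u$ solves the equation of Lemma~\ref{lem:energy} with
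\[
u_{-h}(y)\,\gamma(dy)=\E^\circ[e^{-\theta A'};\,Y_J(-h)\in dy].
\]
As $V$ is Lipschitz, $u_0$ is $C^2$ by interior parabolic regularity. It is positive by Step 2.

Let $m_t(y,x)$ be the kernel of $e^{tL}$ with respect to $\gamma$. For $t\ge h/2$, Mehler's formula gives
\[
\|m_t(y,\cdot)\|=m_{2t}(y,y)^{1/2}\le C\exp\Big(\sum_{j\in J}\frac{\lambda_jy_j^2}{4D_j}\Big).
\]
Since $u_{-h}\le\E^\theta m_h(Y_J(-2h),\cdot)$, this and~\eqref{eq:gauss} give $\|u_{-h}\|\le C$. Let $K'=[-R-1,R+1]^J$, and let $\psi\ge0$ be smooth and supported in $K'$, with $\int\psi\,d\gamma=1$. The same formula gives $\|e^{hL/2}\psi\|\le C$, and Step 2 for $K'$ gives $\langle\psi,u_0\rangle\ge e^{-CH}$. By Lemma~\ref{lem:energy},
\[
|\langle\psi,(L-\theta V)u_0\rangle|\le CH\langle\psi,u_0\rangle .
\]
As $\psi$ is arbitrary,
\begin{equation}\label{eq:schr}
|Lu_0-\theta Vu_0|\le CHu_0\quad\text{on }K'.
\end{equation}
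For $x\in K$, the function $y\mapsto u_0(x+y/\sqrt\theta)$ is therefore a positive solution, on the unit ball, of a uniformly elliptic equation with constant leading coefficients and lower-order coefficients bounded by $C$. Harnack's inequality and the interior gradient estimate~\cite[Theorems 8.20 and 8.32]{gt} bound its gradient at $0$ by $C$ times its value at $0$. That is, $|\nabla w|\le C\sqrt\theta$ on $K$. Finally, divide~\eqref{eq:schr} by $u_0$. The first-order part of $L$ contributes at most $C\sqrt\theta\le CH$, and~\eqref{eq:hj} follows.
\end{proof}

\subsection{Recovering the mechanisms and the time scales}

The tail estimate determines more than the graph. On the hyperplane $x_i=0$ of $\R^J$, define
\[
\Phi_\ell(x)=\frac1{\sqrt\ell}\log\frac{p_J(x+\ell e_i)}{p_J(\ell e_i)} .
\]

\begin{theorem}\label{thm:eikonal}
Assume (A1) and (A2), and suppose that $f_i^+=g+\tilde g$ splits along $J$. Then, as $\ell\to\infty$,
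\begin{equation}\label{eq:lead}
\log p_J(\ell e_i)=-\frac{\ell^2}{2v}+\frac{\mu\ell}{v}+o(\ell).
\end{equation}
Every sequence of levels tending to infinity has a subsequence along which $\Phi_\ell$ converges locally uniformly. Every such limit $\Phi$ is locally Lipschitz, depends only on $x_{\pa(i)\cap J}$, and satisfies
\begin{equation}\label{eq:eikonal}
g=\sup g-v\sum_{j\in\pa(i)\cap J}D_j(\partial_j\Phi)^2\qquad\text{almost everywhere.}
\end{equation}
\end{theorem}

\begin{proof}
Expansion~\eqref{eq:lead} is Lemma~\ref{lem:tail}(a) at $x=0$. Put $w_\ell=(w-w(0))/\sqrt\ell$. By Lemma~\ref{lem:tail}, on each cube these functions are uniformly Lipschitz, differ from $\Phi_\ell$ by $o(1)$ on $x_i=0$, and have derivatives $o(1)$ in all directions outside $S$. The Arzel\`a--Ascoli theorem gives all claims except~\eqref{eq:eikonal}. Dividing~\eqref{eq:hj} by $\ell$ gives, locally uniformly,
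\[
\sum_jD_j\big(\ell^{-1/2}\partial_j^2w_\ell+(\partial_jw_\ell)^2\big)=V/v+o(1).
\]
Suppose that $\varphi$ is smooth and that $\Phi-\varphi$ has a strict local maximum at $x$. Then $w_\ell-\varphi$ has local maxima tending to $x$, at which $\nabla w_\ell=\nabla\varphi$ and $\partial_j^2w_\ell\le\partial_j^2\varphi$. Hence $\sum_jD_j(\partial_j\varphi(x))^2\ge V(x)/v$. The reverse inequality holds at strict local minima. So $\Phi$ is a viscosity solution of $V/v-\sum_jD_j(\partial_j\Phi)^2=0$. A viscosity solution satisfies its equation wherever it is differentiable~\cite{cel}, which here is almost everywhere.
\end{proof}

Under (A3), the function $g_i$ is thus determined up to an additive constant once the volatilities of its arguments are known. If $f_i^+$ is a sum of functions of one variable, we can take $J=\{i,k\}$. Each observed summand is then determined up to a constant and a positive factor, with no known parameter. In particular, activation can be told from inhibition.

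In steady state the volatilities can often be recovered too. Multiplying all $f_j$, $\lambda_j$ and $\sigma_j^2$ by one constant changes only the unit of time, so this ambiguity must remain.

\begin{theorem}\label{thm:rates}
Consider two stationary, fully observed models $(f,\lambda,\sigma)$ and $(f',\lambda',\sigma')$ that satisfy (A1), and in which no $f_i$ or $f_i'$ depends on $x_i$. Suppose that they have the same stationary law, and hence the same graph. Assume that either
\begin{enumerate}[(i)]
\item some node has a directed path to every other node, or
\item the graph is connected when directions are ignored, and every $f_i$ and $f_i'$ is a sum of functions of one variable.
\end{enumerate}
Then there is $r>0$ such that $(f_j',\lambda_j',\sigma_j'^2)=r\,(f_j,\lambda_j,\sigma_j^2)$ for all $j$.
\end{theorem}

\begin{proof}
Put $M_i=\sup f_i$, $m_i=\inf f_i$ and $v_i=D_i/\lambda_i$. Replacing $X_i$ by $-X_i$ gives a model of the same kind, so Theorem~\ref{thm:eikonal} applies to both tails of $X_i$. By~\eqref{eq:lead}, the law determines $v_i$, $M_i/\lambda_i$ and $m_i/\lambda_i$. With $r_i=\lambda_i'/\lambda_i$, we get $D_i'=r_iD_i$, $M_i'=r_iM_i$ and $m_i'=r_im_i$.

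Fix $i$, and choose limits $\Phi^+$ and $\Phi^-$ for the two tails, with $J=O$. They are built from $p$ alone, so they serve both models. By~\eqref{eq:eikonal},
\begin{equation}\label{eq:two}
v_i\sum_{j\in\pa(i)}D_j(\partial_j\Phi^+)^2=M_i-f_i,\qquad
v_i\sum_{j\in\pa(i)}D_j(\partial_j\Phi^-)^2=f_i-m_i ,
\end{equation}
and likewise for the second model. Add the two equations in each model and compare the results:
\[
\sum_{j\in\pa(i)}(r_j-r_i)D_j\big((\partial_j\Phi^+)^2+(\partial_j\Phi^-)^2\big)=0\quad\text{almost everywhere.}
\]
For a parent $j$, the derivative $\partial_j\Phi^+$ cannot vanish almost everywhere, since by~\eqref{eq:two} $f_i$ would then not depend on $x_j$. Integrating against a Gaussian shows that, if $i$ has parents, then $r_i$ is an average of their values $r_j$ with strictly positive weights. So the set where $r_j$ is maximal is closed under taking parents, and so is the set where it is minimal.

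In case (i), both sets contain the node that reaches all others. Hence all $r_j$ equal one number $r$, and~\eqref{eq:two} gives $f'=rf$.

In case (ii), rescale the second model so that $\min_jr_j=1$, and let $Z=\{j:r_j=1\}$. Since $Z$ is closed under taking parents, \eqref{eq:two} gives $f_i'=f_i$ for $i\in Z$. It remains to show that $Z^c$ is empty, so suppose that it is not. Theorem~\ref{thm:eikonal} with $J=\{i,k\}$ shows that the summand of $f_i'$ in $x_k$ is $r_k$ times that of $f_i$, up to a constant. So $f_i'-f_i$ does not depend on $x_Z$. The difference of the two generators is therefore
\[
\mathcal L=\sum_{j\notin Z}\Big((r_j-1)D_j\partial_j^2+\big(f_j'-f_j-(r_j-1)\lambda_jx_j\big)\partial_j\Big),
\]
which is itself the generator of a model~\eqref{eq:model} on $\R^{Z^c}$.

Stationarity in both models gives $\E[\psi_1(X_Z)\,\mathcal L\psi_2(X_{Z^c})]=0$ for all $\psi_1,\psi_2\in C_c^\infty$. A probability measure that annihilates $\mathcal L\psi_2$ for all $\psi_2$ is stationary for $\mathcal L$~\cite[Theorem 4.9.17]{ek}, and $\mathcal L$ has only one stationary law. So the law of $X_{Z^c}$, reweighted by $\psi_1(X_Z)\ge0$, does not depend on $\psi_1$. Thus $X_Z(0)$ and $X_{Z^c}(0)$ are independent. For $k\in Z$, the score $s_k$ is then a locally bounded function of $x_Z$, and Theorem~\ref{thm:main} excludes edges from $Z$ to $Z^c$. There are no edges from $Z^c$ to $Z$ either, which contradicts connectedness.
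\end{proof}

\subsection{Finite samples}

Integrating $s_k$ along the $k$-th axis gives a log-ratio of densities, which can be estimated by counting. Algorithm~\ref{alg:edges} does this in low-dimensional marginals. Marginalising creates no false edges, because Lemma~\ref{lem:tail}(b) holds for every $J$.

\begin{algorithm}[h]
\caption{Edge search from one snapshot}\label{alg:edges}
\begin{algorithmic}
\STATE Input: $n$ samples of $X_O(0)$, a degree bound $\Delta$, an integer $R$, and a level $\ell$ that is a perfect square.
\FOR{each $i\in O$ and each $J$ with $i\in J\subseteq O$ and $|J|\le\Delta+1$}
\STATE Partition $[-R,R]^J$ into a grid of cubes $Q$ of side $\ell^{-1/2}$.
\STATE Let $n_Q$ be the number of samples with $X_J(0)-\ell e_i\in Q$.
\STATE For $k\in J\setminus\{i\}$, add the edge $k\to i$ if $n_Q>\exp(\ell^{9/20})\,n_{Q'}$ for two cubes $Q,Q'$ that differ by a translation along $e_k$.
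\ENDFOR
\end{algorithmic}
\end{algorithm}

For $0<\kappa\le1$, let $\mathcal M(\Lambda,\Delta,\kappa)$ be the class of models that satisfy (A1)--(A3) with the bound $\Lambda$, and in which every observed node $i$ has the following properties.
\begin{itemize}
\item It has at most $\Delta$ parents, hidden ones included.
\item $\zeta(\epsilon)\le\Lambda/\epsilon$ and $\pi(\epsilon)\ge e^{-\Lambda/\epsilon}$ for all $\epsilon\le1$.
\item For each observed parent $k$, the function $g_i$ changes by at least $\kappa$ between two points of $[-\Lambda,\Lambda]^{\pa(i)\cap O}$ that differ only in coordinate $k$.
\end{itemize}
For suitable $\Lambda$, the second property holds for sigmoidal mechanisms with a stationary or deterministic start. The number of hidden nodes and the out-degrees are unrestricted.

\begin{theorem}\label{thm:sample}
There is a constant $C_0=C_0(\Lambda,\Delta)$ with the following property. Let $d\ge2$, $0<\eta<1$ and $R=\lceil\Lambda\rceil+1$, and suppose that
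\[
\ell\ge C_0\kappa^{-40},\qquad n\ge\exp(C_0\ell^2)\log(d/\eta).
\]
Then, for every model in $\mathcal M(\Lambda,\Delta,\kappa)$, Algorithm~\ref{alg:edges} returns exactly the edges between observed nodes with probability at least $1-\eta$.
\end{theorem}

\begin{proof}
Here $|J|\le\Delta+1$ and $|S|\le\Delta$, so $c$ and $C$ depend only on $\Lambda$ and $\Delta$. The constant $C'$ is not used. We have $c\ell\le\theta\le C\ell$, and the choice $\epsilon=h\theta^{-1/5}$ in~\eqref{eq:H} gives $H\le C\ell^{4/5}$. For large $C_0$, the conditions on $\theta$ and $H$ in Lemmas~\ref{lem:tail} and~\ref{lem:osc} therefore hold. Let $P_Q=\PP(X_J(0)-\ell e_i\in Q)$. By Lemma~\ref{lem:tail}(a),
\begin{equation}\label{eq:cell}
\Big|\log P_Q+\tfrac12\theta^2v-\theta\mu-\log\int_Qe^{-\theta x_i+w(x)}dx\Big|\le C\ell^{2/5}.
\end{equation}
If $k\notin\pa(i)$, then~\eqref{eq:cell} and the bound on $\partial_kw$ give $|\log(P_Q/P_{Q'})|\le C\ell^{2/5}$ for every pair of cubes tested.

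If $k\in\pa(i)$, take $J=\{i\}\cup(\pa(i)\cap O)$, along which $f_i^+$ splits. Let $Q$ and $Q'$ be cubes, differing by a translation along $e_k$, that contain the points $x$ and $x+ae_k$ of Lemma~\ref{lem:osc}. Since $|\nabla w|\le C\sqrt\ell$, the function $w$ varies by at most $C$ on each cube. The factor $e^{-\theta x_i}$ has the same integral over both. Hence
\[
|\log(P_Q/P_{Q'})|\ge c\kappa^2\ell^{1/2}-C\ell^{2/5}.
\]
For $\ell\ge C_0\kappa^{-40}$, the bound for non-parents is below $\ell^{9/20}-\log4$ and the bound for parents is above $\ell^{9/20}+\log4$. So the output is correct whenever $nP_Q/2\le n_Q\le2nP_Q$ for all cubes.

By~\eqref{eq:cell} and $|w|\le CH$, we have $P_Q\ge e^{-C\ell^2}$. Each count leaves its range with probability at most $2e^{-nP_Q/8}$, by Chernoff's bound. There are at most $(2Rd\sqrt\ell)^{\Delta+1}$ counts, and a union bound finishes the proof.
\end{proof}

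\paragraph{Algorithm complexity.} The algorithm makes one pass over the data for each pair $(i,J)$. In the regime of Theorem~\ref{thm:sample} it takes time $O(nd^{\Delta+1})$ for fixed $\Delta$. If every $f_i^+$ is a sum of functions of one variable, then it splits along $\{i,k\}$, so pairs suffice and the time is $O(nd^2)$. We have not optimised the exponents. The theorem shows that the size of the network is no statistical obstacle, but it does not give a practical sample size.

\section{Limits of the result}

We report no numerical experiments. The following examples show what happens when assumptions are removed, and why tails must be used.

\paragraph{Nonlinearity cannot replace boundedness.} Take $\lambda_j=1$ and $\sigma_j^2=2$. If $f$ is smooth with $\operatorname{div}f=0$ and $x\cdot f(x)=0$, then the standard Gaussian is stationary, as it is for the empty graph. One such field is
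\[
f_1=x_2\sin x_3+x_3\sin x_2,\quad f_2=-x_1\sin x_3+x_3\sin x_1,\quad f_3=-x_1\sin x_2-x_2\sin x_1 .
\]
Its graph is complete, it has no self-regulation, and each mechanism is nonlinear in each of its arguments in the sense of~\cite{rolland}.

\paragraph{Regulation must not switch off.} With the same rates, take $f(x)=a(|x|^2)(-x_2,x_1)$, where $a$ is a nonzero smooth function with compact support in $(0,\infty)$. The graph is a two-cycle, and the stationary law is again the standard Gaussian. Here (A1) and (A2) hold, but $f_i^+=0$ and (A3) fails.

\paragraph{Rare events are needed.} A bounded mechanism can be linear wherever the data typically lie.

\begin{proposition}\label{prop:lower}
For every $B\ge1$ there are two stationary, fully observed models in $\mathcal M(B+2,1,1)$, with graphs $1\to2$ and $2\to1$, such that any procedure using $n\le e^{B^2/2}/8$ samples errs on one of them with probability at least $1/4$.
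\end{proposition}

\begin{proof}
Let $g$ be smooth with $0\le g'\le1$, equal to the identity on $[-B,B]$, and constant on each side outside $[-B-1,B+1]$. The first model is
\[
dX_1=-X_1\,dt+\sqrt2\,dW_1,\qquad dX_2=(g(X_1)-X_2)\,dt+dW_2,
\]
and the second exchanges the two labels. If $g$ is replaced by the identity, the stationary law $\nu$ is Gaussian with unit variances and covariance $1/2$, and so is invariant under the exchange. Given the path of $X_1$, the variable $X_2(0)$ is Gaussian with mean $\int_{-\infty}^0e^tg(X_1(t))\,dt$ and variance $1/2$. Hence the divergence of either stationary law from $\nu$ is at most
\[
\E\big(g(X_1(0))-X_1(0)\big)^2\le\E\big(|X_1(0)|-B\big)_+^2\le e^{-B^2/2}.
\]
By Pinsker's inequality, the laws of the two samples are within total variation distance $\sqrt{2ne^{-B^2/2}}\le1/2$.
\end{proof}

\section{Related work}

\paragraph{Causal discovery from the score.} The leaf criterion of Rolland et al.~\cite{rolland} was extended to general additive noise in~\cite{nogam}. Montagna et al.~\cite{adascore} treated linear mechanisms and hidden variables. In the latter case they recover a Markov equivalence class and, under sufficient conditions, some direct causes. These results concern static acyclic models.

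\paragraph{Diffusions observed through snapshots.} Linear stationary diffusions were proposed as graphical models in~\cite{varando}. With known volatility and a known graph without two-cycles, their drift is identifiable~\cite{dettling}. Equivalence classes of acyclic graphs are described in~\cite{amendola}, and effects in linear models with latent variables are studied in~\cite{vicente}. Lorch et al.~\cite{lorch} introduced nonlinear stationary diffusions as causal models, together with a kernel objective for fitting them. Zweig et al.~\cite{zweig} proved identifiability of low-rank drifts from shift interventions, in a small-noise regime for the nonlinear case. Guan et al.~\cite{guan} identify linear equations from marginals at several times.

Closest to our setting is the work of Schwank and Drton, who recover nonparametric drifts from a steady state when the graph is known and acyclic~\cite{schwank1}, and who study the traces that feedback cycles leave in stationary laws~\cite{schwank2}. Our drifts are more restricted than those of~\cite{schwank1}. In return, the graph is unknown and may be cyclic, the volatilities are unknown, nodes may be hidden, and the system need not be stationary.

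\paragraph{Techniques.} Identification from tails is a classical device in econometrics~\cite{chamberlain}, and extremes have been used to order heavy-tailed linear models~\cite{gnecco}. The passage from a Schr\"odinger operator with a large potential to an eikonal equation is standard in semiclassical analysis~\cite{agmon,liyau}. The score bound in Step 4 is in the spirit of Hamilton's gradient estimate~\cite{hamilton}. Lemma~\ref{lem:energy} adapts the conserved energy of Schr\"odinger bridges~\cite{conforti} to a time-dependent potential. What we add is the comparison showing that the rest of the network and the unknown past both fall below the scale $\sqrt\ell$, and the identification results that follow from it.

\section{Conclusion}

For diffusions with linear decay and bounded regulation that satisfy (A1)--(A3), one snapshot determines every direct edge between observed variables. The edges can be read from the growth of the score by a rule that also applies to static additive Gaussian noise models with bounded mechanisms and gradients. Feedback, unknown time scales, additive hidden inputs and the absence of a steady state do not affect the rule.

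\paragraph{Future work.} Theorem~\ref{thm:rates} does not cover non-additive mechanisms on graphs in which no node reaches all others, and we do not know whether the relative time scales are always determined there. When hidden parents enter non-additively, Theorem~\ref{thm:main}(i) still excludes false edges, but we have no guarantee that true ones are found. Finally, Proposition~\ref{prop:lower} concerns mechanisms that saturate far from the bulk of the data. It would be useful to know whether modern score estimators can detect the square-root growth at moderate levels when saturation occurs within the bulk.

\begin{thebibliography}{99}

\bibitem{weinreb} C.~Weinreb, S.~Wolock, B.~K. Tusi, M.~Socolovsky and A.~M. Klein. Fundamental limits on dynamic inference from single-cell snapshots. \emph{PNAS}, 115, 2018.

\bibitem{lorch} L.~Lorch, A.~Krause and B.~Sch\"olkopf. Causal modeling with stationary diffusions. \emph{AISTATS}, 2024.

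\bibitem{dettling} P.~Dettling, R.~Homs, C.~Am\'endola, M.~Drton and N.~R. Hansen. Identifiability in continuous Lyapunov models. \emph{SIAM J. Matrix Anal. Appl.}, 44, 2023.

\bibitem{schwank1} R.~Schwank and M.~Drton. Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467, 2026.

\bibitem{zweig} A.~Zweig, Z.~Lin, E.~Azizi and D.~A. Knowles. Towards identifiability of interventional stochastic differential equations. \emph{UAI}, 2026. arXiv:2505.15987.

\bibitem{guan} V.~Guan, J.~Janssen, H.~Rahmani, A.~Warren, S.~Zhang, E.~Robeva and G.~Schiebinger. Identifying drift, diffusion, and causal structure from temporal snapshots. arXiv:2410.22729, 2024.

\bibitem{amendola} C.~Am\'endola, T.~Boege, B.~Hollering and P.~Misra. Structural identifiability of graphical continuous Lyapunov models. Preprint, 2025.

\bibitem{rolland} P.~Rolland, V.~Cevher, M.~Kleindessner, C.~Russell, B.~Sch\"olkopf, D.~Janzing and F.~Locatello. Score matching enables causal discovery of nonlinear additive noise models. \emph{ICML}, 2022.

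\bibitem{sokol} A.~Sokol and N.~R. Hansen. Causal interpretation of stochastic differential equations. \emph{Electron. J. Probab.}, 19, 2014.

\bibitem{hopfield} J.~J. Hopfield. Neurons with graded response have collective computational properties like those of two-state neurons. \emph{PNAS}, 81, 1984.

\bibitem{menozzi} S.~Menozzi, A.~Pesce and X.~Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. \emph{J. Differential Equations}, 272, 2021.

\bibitem{qian} Z.~Qian and W.~Zheng. Sharp bounds for transition probability densities of a class of diffusions. \emph{C. R. Math. Acad. Sci. Paris}, 335, 2002.

\bibitem{bismut} J.-M. Bismut. \emph{Large Deviations and the Malliavin Calculus}. Birkh\"auser, 1984.

\bibitem{gt} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2nd edition, 1983.

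\bibitem{cel} M.~G. Crandall, L.~C. Evans and P.-L. Lions. Some properties of viscosity solutions of Hamilton--Jacobi equations. \emph{Trans. Amer. Math. Soc.}, 282, 1984.

\bibitem{ek} S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{nogam} F.~Montagna, N.~Noceti, L.~Rosasco, K.~Zhang and F.~Locatello. Causal discovery with score matching on additive models with arbitrary noise. \emph{CLeaR}, 2023.

\bibitem{adascore} F.~Montagna, P.~M. Faller, P.~Bl\"obaum, E.~Kirschbaum and F.~Locatello. Score matching through the roof: linear, nonlinear, and latent variables causal discovery. \emph{CLeaR}, 2025.

\bibitem{varando} G.~Varando and N.~R. Hansen. Graphical continuous Lyapunov models. \emph{UAI}, 2020.

\bibitem{vicente} A.~L. Garcez Vicente and S.~Salehkaleybar. Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310, 2026.

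\bibitem{schwank2} R.~Schwank and M.~Drton. Fingerprints of feedback cycles in stationary diffusions. arXiv:2611.11288, 2026.

\bibitem{chamberlain} G.~Chamberlain. Asymptotic efficiency in semi-parametric models with censoring. \emph{J. Econometrics}, 32, 1986.

\bibitem{gnecco} N.~Gnecco, N.~Meinshausen, J.~Peters and S.~Engelke. Causal discovery in heavy-tailed models. \emph{Ann. Statist.}, 49, 2021.

\bibitem{agmon} S.~Agmon. \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press, 1982.

\bibitem{liyau} P.~Li and S.-T. Yau. On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Math.}, 156, 1986.

\bibitem{hamilton} R.~S. Hamilton. A matrix Harnack estimate for the heat equation. \emph{Comm. Anal. Geom.}, 1, 1993.

\bibitem{conforti} G.~Conforti and L.~Tamanini. A formula for the time derivative of the entropic cost and applications. \emph{J. Funct. Anal.}, 280, 2021.

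\end{thebibliography}

\end{document}
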